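# Fast Pricing, Slow Clearing: Counting Column Generation Rounds in Capped Barter Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Kidney exchanges are often cleared by branch and price, which solves a linear program (LP) by repeatedly asking a pricer for improving cycles and chains. The Bellman-Ford pricer of Plaut, Dickerson, and Sandholm (2016a) answers each request in polynomial time. We ask how many rounds of requests are needed when the root LP is solved in exact arithmetic, starting from no columns and keeping every column generated. Let $L\ge3$ be the cycle cap, $K$ the chain cap, and $k=\max(K,L)$.

For fixed caps, we construct weighted $n$-vertex exchanges on which reaching the LP optimum takes $\Omega(n^{k-1})$ rounds, for every choice of optimal duals and every way of breaking ties. This is tight for $k\le5$, and for all fixed caps if the pricer is made exact. When $K$ grows with $n$, the number of rounds can be $2^{\Omega(n)}$. Reaching any fixed fraction of the optimum can take $\Omega(n^{L-2})$ rounds. With unit weights and $K>L$, reaching the optimum can take $\Omega(n^{K-2})$ rounds. Finally, when $K$ is part of the input, deciding whether a deterministic implementation ever generates a given chain is EXPTIME-complete.

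## 1 Introduction

Many patients with kidney failure have a willing donor whose kidney they cannot receive. A kidney exchange arranges transplants among such pairs, along cycles and along chains started by altruist donors. Even when lengths are capped, there can be too many cycles and chains to list. Abraham, Blum, and Sandholm (2007) therefore cleared exchanges by *branch and price*, which generates them as they are needed.

Glorie, van de Klundert, and Wagelmans (2014) proposed generating them by Bellman-Ford search. Plaut, Dickerson, and Sandholm (2016a) modified that search to avoid loops and obtained a solver that was much faster than its predecessors on realistic data. They later showed that the search can miss chains and that chain pricing is NP-complete (2016b). These analyses concern a single call to the pricer. They leave open whether fast calls add up to a fast solution of the LP.

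In this paper, we show that in the worst case they do not. For fixed caps there are $O(n^k)$ cycles and chains, and the pricer may have to be called $\Omega(n^{k-1})$ times before any branching occurs. Each call starts a search from every vertex, so the total work is $\Omega(n^k)$, as much as listing everything. For the caps $L=3$ and $K=4$ that Plaut et al. report for the US nationwide exchange, the worst case is $\Theta(n^3)$ rounds. The lower bounds persist for a pricer that always finds the best column between each pair of endpoints.

Our proofs make the dual values behave as a counter. The most useful columns have positive price for a long time, but in each round a fresh column with the same endpoints has a slightly higher price and is returned instead. The same idea lets the stored columns act as an exponentially large memory, which yields EXPTIME-completeness.

## 2 Preliminaries

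An exchange is a directed graph $G=(V,E)$ with $n$ vertices and edge weights $w$. Each vertex is a patient-donor *pair* or an *altruist*, and altruists have no incoming edges. A *column* is a cycle of at most $L$ pairs, or a chain: a path of between $2$ and $K$ vertices that starts at an altruist. Paths and cycles do not repeat vertices. The weight $w(c)$ of a column is the sum of its edge weights. Throughout, $L\ge3$ and $k=\max(K,L)$.

A *model* is a set $\mathcal C$ of columns. Its LP and dual are

$$\max\Big\{\sum_{c\in\mathcal C}w(c)x_c:\ \sum_{c\ni v}x_c\le1\ \ \forall v,\ x\ge0\Big\},$$

$$\min\Big\{\sum_v\delta_v:\ \delta(c)\ge w(c)\ \ \forall c\in\mathcal C,\ \delta\ge0\Big\},$$

where $\delta(c)=\sum_{v\in c}\delta_v$. The *price* of a column is $w(c)-\delta(c)$. The *load* of $v$ is $\sum_{c\ni v}x_c$, and $v$ is *saturated* if its load is $1$. We write OPT for the LP value of the model containing all columns.

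Section 3 describes the method and earlier bounds. Section 4 builds the counter, and Section 5 derives the results. Two proofs are deferred to the appendices.

## 3 Solving the LP by Column Generation

The model starts empty. Each *round* takes an arbitrary optimal dual solution, calls the pricer, and adds every column returned. The process stops when none is returned. In the first round, $\delta=0$.

A round is *suboptimal* if the model at its start has LP value below OPT. This must be the case if some column has positive price under every optimal dual of that model. Otherwise an optimal dual of the full LP would be one of those duals.

### Bellman-Ford pricing

Algorithm 1 of Plaut et al. (2016a) gives edge $(u,v)$ the reduced weight $\delta_u-w(u,v)$. From each source $s$ it runs $K-1$ steps if $s$ is an altruist, and $L-1$ steps otherwise. After step $j$, it keeps for each $v$ one lightest path among:

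- the path kept for $v$ after step $j-1$;
- the paths obtained by appending an edge $(u,v)$ to the path kept for $u$ after step $j-1$, provided that path avoids $v$.

It then closes each kept path with the edge $(v,s)$, where one exists, and returns the result if its reduced weight is negative. For an altruist $s$, the closing edge is a dummy of weight zero, which we use only for this purpose. The reduced weight of the result is minus its price.

A column listed as $(c_0,\dots,c_q)$ *runs from* $c_0$ *to* $c_q$. A cycle may be listed from any of its vertices. The listing is *visible* if, for each $j<q$, no path of at most $j$ edges from $c_0$ to $c_j$ contains $c_{j+1}$. Columns with at most three vertices are always visible.

Our lower bounds use only two properties of the pricer.

**(P1)** For each $(s,v)$, it returns at most one column. That column runs from $s$ to $v$ and has positive price.

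**(P2)** If a visible column of positive price runs from $s$ to $v$, it returns for $(s,v)$ a column of at least that price.

Property (P2) holds because the loop test never blocks a step along a visible column. By induction, the path kept for $c_j$ after step $j$ is no heavier than $(c_0,\dots,c_j)$. Both properties also hold for the *exact pricer*, which returns a maximum-price column from $s$ to $v$ whenever that price is positive.

### Earlier bounds

We know of no earlier lower bound on rounds for kidney exchange. Without altruists, the LP itself is easy, since Dickerson et al. (2016) give a compact formulation with the same value.

The closest results concern related methods. Klein and Young (2015) bound the number of oracle calls needed for approximate packing, with lower bounds that are polynomial in the number of constraints. Kelley's cutting-plane method, the dual view of column generation, can take exponentially many steps on a convex function over a ball under a particular choice of minimizers (Nesterov 2004, §3.3.2). Zhang and Sandholm (2024) prove exponential bounds for the double oracle algorithm in zero-sum games. Our setting is more constrained: the matrix is 0/1, all capacities are $1$, every short cycle or chain of the graph is a column, and one round can add quadratically many columns.

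Counters have been used against the simplex method since Klee and Minty (1972). Adler, Papadimitriou, and Rubinstein (2014), Disser and Skutella (2015), and Fearnley and Savani (2015) showed that its trajectory can encode hard computations. In particular, predicting Dantzig's rule is PSPACE-complete. Our use of a greedy order and powers of two to evaluate circuits follows classical P-completeness proofs (Goldschlager, Shaw, and Staples 1982; Cook 1985).

## 4 Controlling the Dual Values

### Ports and rules

Each instance consists of a *main graph* and an attached *gadget*. Some pairs of the main graph are *ports*, ordered as $v_1,\dots,v_N$. Its other pairs are *pads*. We fix a number $\Lambda$ and a list of *rules*, each a set of two or three ports with a weight in $(0,\Lambda]$.

There is at most one altruist, $\alpha$. If present, it has edges of weight $B$ to two pads that have no other edges. We call these two chains the *exits*. The *net weight* of a cycle is its weight, and that of a chain is its weight minus $B$. A *signal* is a column of the main graph that contains a port and has net weight in $(0,\Lambda]$.

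Given a model, let $\mathcal F$ consist of the rules and the port sets of the signals in the model. Write $\omega(S)$ for the weight of the rule or the net weight of the signal. A set *ends* at its last port. Define, in port order,

$$y(v)=\max\Big(\{0\}\cup\{\omega(S)-y(S\setminus\{v\}):S\in\mathcal F\text{ ends at }v\}\Big).\tag{1}$$

Then $0\le y\le\Lambda$, and $y(S)\ge\omega(S)$ for every $S\in\mathcal F$. The gadget will force the port duals to equal $y$.

**The gadget.** Add auxiliary pairs $b_j,f_j$ for $1\le j\le N$. A *tuple* is a rule or one of

$$P_j=(v_j,b_j,f_{j+1}),\qquad Q_j=(b_j,f_j,f_j),$$

with $f_{N+1}$ omitted. The weight of $P_j$ or $Q_j$ is $2\Lambda$ times its number of auxiliary entries, counting repeats.

Fix an integer $\ell\ge L/4$. For each entry $e$ of each tuple, create a *wire* $e=e_0,e_1,\dots,e_{2\ell}$. All its vertices except $e_0$ are new, and consecutive vertices form a 2-cycle of weight $3\Lambda$. Join the far ends of the tuple's wires by a directed cycle, its *core*, with the tuple's weight. Each of these *gadget cycles* carries its whole weight on one edge.

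A path or cycle that enters a tuple's wires from an entry and leaves through another wire uses at least $4\ell+1>L$ edges. Hence the gadget cycles are the only legal cycles that use gadget edges. By (P2), the first round adds all of them, and both exits.

Call a model *regular* if it contains all gadget cycles and exits, and each of its other columns is a signal or a chain of weight at most $B$.

**Lemma 1.** *In a regular model, every optimal dual equals $y$ on the ports, $0$ on the pads, and $B$ on the altruist. Some optimal dual is at most $3\Lambda$ on every pair.*

*Proof.* To run a tuple at *rate* $\lambda\in[0,1]$, give its core the value $\lambda$, and give the 2-cycles along each wire the values $\lambda,1-\lambda,\dots,\lambda,1-\lambda$. This saturates the new wire vertices and puts load $\lambda$ on each entry.

Duals in $[0,3\Lambda]$ on the entries extend along the wires by alternating $\delta_e$ and $3\Lambda-\delta_e$. The wire constraints are then tight, and the core constraint says that the entries' duals sum to at least the tuple's weight. Conversely, if a tuple runs at a rate in $(0,1)$, complementary slackness forces this sum to equal its weight.

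*A primal solution.* Run $Q_j$ at rate $2^{-j}$ and $P_j$ at rate $1-2^{-j}$. This saturates every auxiliary pair and leaves capacity $2^{-j}$ at $v_j$.

For each port with $y(v_j)>0$, choose a *witness* $S_j\in\mathcal F$ attaining the maximum in (1). In decreasing order of $j$, give the witness the rate or column value that saturates $v_j$. The later witnesses load $v_j$ by at most $\sum_{j<i\le N}2^{-i}<2^{-j}$, and the earlier ones do not contain it. So this value lies in $(0,2^{-j}]$, and ports with $y=0$ remain unsaturated.

The witness values sum to less than $1$. Split the altruist's remaining capacity equally between the exits. All pads are then unsaturated.

*A dual solution.* Use the values stated in the lemma. Set $\varphi_{N+1}=0$ and $\varphi_j=(y(v_j)+\varphi_{j+1})/2\in[0,\Lambda]$, and let

$$\delta_{f_j}=2\Lambda+\varphi_j,\qquad \delta_{b_j}=2\Lambda-2\varphi_j.$$

Extend along the wires. Every $P_j$ and $Q_j$ is tight. Rules and signals in the model are satisfied by (1), and the witnesses are tight. The remaining chains are satisfied because $\delta_\alpha=B$.

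These two solutions are feasible and complementary, so both are optimal. Any optimal dual is complementary to our primal. It therefore vanishes on pads and on ports with $y=0$, has $\delta_\alpha=B$, and makes every witness tight. By induction in port order, it equals $y$ on all ports. □

Thus, in a regular model, the price of any signal equals its *margin*: its net weight minus the sum of $y$ over its ports.

### A counter

Fix $d\ge1$ and $m\ge2$, and let $W=d+m+1$. The counter has digits $1,\dots,d$, with digit $1$ the most significant. For each digit and each value $a\in\{0,\dots,m\}$, there are ports $r_a,u_a,p_a,p'_a$ and any number of further ports called *gates*. We call $u_a$ a *switch*.

Ports are ordered by digit. Within a digit, the quadruples $r_a,u_a,p_a,p'_a$ come first, by increasing $a$, and the gates follow. The rules within a digit are below, where $g$ ranges over the gates of value $a$. We omit $r_0$, $r_{m+1}$, and all rules that mention them.

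| Weight | Rules |
|---|---|
| $W$ | $\{r_a,p_a\}$, $\{r_a,p'_a\}$, $\{u_a,p_a\}$, $\{u_a,p'_a\}$ |
| $2W$ | $\{r_a,u_a\}$, $\{p_a,p'_a,r_{a+1}\}$, $\{r_a,g\}$, $\{p_a,p'_a,g\}$ |

The main graph will supply two kinds of signals.

**Drivers.** A *level-$i$ driver*, for $1\le i\le d$, has a label $(a_1,\dots,a_i)\in\{0,\dots,m-1\}^i$. Its ports are a gate of value $a_j$ for each digit $j<i$, and the switch of value $a_i$ for digit $i$. Its net weight is $W+i$. There is one driver for each label.

**Decoys.** These come in *families*, each with a level $0\le i<d$. A level-$i$ family has one decoy for each label $(a_1,\dots,a_d)\in\{0,\dots,m\}^d$ with $a_1,\dots,a_{i+1}<m$. The decoy has one port of value $a_j$ for each digit $j$. All are gates, except that the digit-$i$ port may be a switch. Its net weight is $W+d+1+a_i\le2W$, where $a_0=0$. Different families use different digit-$d$ gates. In instances without decoys, any $W\ge d$ may be used.

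The *state* $\sigma$ of a model is defined digit by digit: $\sigma_i$ is the least $a$ such that no driver in the model has label $(\sigma_1,\dots,\sigma_{i-1},a)$. The *depth* $h$ is the length of the longest prefix of $\sigma$ whose entries are all below $m$.

**Lemma 2.** *Suppose that only counter rules, drivers, and decoys end at counter ports, and that every decoy in the model has a label lexicographically smaller than $\sigma$.*

1. *The drivers of positive margin are those labeled $(\sigma_1,\dots,\sigma_i)$ with $i\le h$. Their margins are $W+i$.*
2. *A decoy of positive margin has label at most $\sigma$, and its level is not $h$.*
3. *In every family of level $i<h$, the decoy labeled $\sigma$ has margin at least $W+i+1$.*

*Proof.* We show by induction on $i$ that $y$ takes the following values on digit $i$.

| | $r_a$ | $u_a$ | $p_a,p'_a$ | gates |
|---|---|---|---|---|
| $a<\sigma_i$ | $2W$ | $W+i$ | $0$ | $2W$ |
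| $a=\sigma_i$ | $2W$ | $0$ | $W$ | $0$, unless a decoy ends there |
| $a>\sigma_i$ | $0$ | $2W$ | $W$ | $2W$ |

Decoys end only at digit-$d$ gates. So, by induction, a level-$i$ driver in the model contributes $W+i$ to (1) if its gates agree with $\sigma$, and at most $0$ otherwise. Such a driver exists for every $a<\sigma_i$, and none exists for $a=\sigma_i$.

While $a<\sigma_i$, we therefore get $y(u_a)=W+i$, then $y(p_a)=y(p'_a)=0$, then $y(r_{a+1})=2W$. At $a=\sigma_i$, we get $y(u_a)=0$, then $y(p_a)=y(p'_a)=W$, then $y(r_{a+1})=0$. From there on, $y(r_a)=0$ gives the third row and $y(r_{a+1})=0$. The two gate rules give the last column.

Part 1 follows from the table.

For part 2, all gates of a decoy with positive margin agree with $\sigma$, and its switch, if any, has value at most $\sigma_i$. So its label is at most $\sigma$. A level-$h$ decoy has a digit-$(h+1)$ gate of value below $m=\sigma_{h+1}$, so its margin is not positive.

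For part 3, the decoy exists because $i<h$. Only its digit-$d$ gate $g$ can have $y>0$. Consider a decoy in the model that contributes positively to $y(g)$. It is in the same family, and all its gates agree with $\sigma$. Its label is smaller than $\sigma$, so it has a switch of value $a_i<\sigma_i$, and its contribution is $d+1+a_i-i$. Hence $y(g)\le d+\sigma_i-i$, taking $\sigma_0=0$. The margin is at least $W+i+1$. □

**Lemma 3.** *Suppose that only counter rules, drivers, and decoys end at counter ports, and that the first round leaves a regular model with no drivers or decoys. Suppose also that, from any regular model satisfying Lemma 2 with $h\ge1$, a round preserves regularity and adds the level-$h$ driver of part 1 and no other driver. Then each of the next $m+m^2+\dots+m^d$ rounds is suboptimal. Their states increase lexicographically and include all of $\{0,\dots,m-1\}^d$.*

*Proof.* View the driver labels as the non-root nodes of a complete $m$-ary tree of depth $d$, listed in postorder. Suppose the drivers in the model form an initial segment of this list, and let $z$ be the next node. The state is $z$ if $z$ is a leaf, and $(z,m,0,\dots,0)$ otherwise.

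In both cases the round adds $z$. This leaves $\sigma_1,\dots,\sigma_{h-1}$ unchanged and increases $\sigma_h$. By part 2, every decoy label in the model is then smaller than the new state, so the argument repeats. The round is suboptimal because $z$ has positive price under every optimal dual. □

For example, with $d=m=2$, the states are $00,01,02,10,11,12$. The drivers added in those rounds are $00,01,0,10,11,1$.

## 5 The Number of Rounds

Theorems 1, 2, 3, and 5 hold for every pricer satisfying (P1) and (P2), and for every choice of optimal duals. In the first three, the weights are nonnegative integers of size $O(kn)$.

A *gate class* consists of one new gate for each allowed value of some digit. Writing $X\to Y$ means that all edges from $X$ to $Y$ are present, with weight $0$ unless stated otherwise. Let $U_i$ be the digit-$i$ switches of value below $m$.

### Chains

**Theorem 1.** *For all $K>L\ge3$ and $m\ge2$, there is an exchange with one altruist and $O(KLm)$ vertices that has at least $m^{K-1}$ suboptimal rounds.*

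*Proof.* Let $d=K-1$, $\Lambda=3W$, $B=6K\Lambda$, and $\ell=\lceil L/4\rceil$. The main graph has layers $d,\dots,1$, and subscripts indicate layers. Take:

- gate classes $G_1,\dots,G_{d-1}$, with values below $m$;
- gate classes $H_2,\dots,H_d$, with all values except that $H_2$ omits $m$;
- pads $o_2,\dots,o_d$ and $t_2,\dots,t_{d-1}$;
- a port $t_d$, placed last in the port order.

The classes $G_i$ and $H_i$ belong to digit $i$. Write $o_{d+1}=\alpha$, and add the following edges wherever both ends exist.

- For drivers, add $o_{i+1}\to o_i$ and $U_{i+1}\cup G_{i+1}\to G_i$. Add $o_{i+1}\to U_i$ with weight $W+i$.
- For decoys, add $\alpha\to H_d\to\dots\to H_2\to U_1$. An edge from $H_2$ to the switch of value $a$ has weight $W+d+1+a$.
- For *start-up chains*, add $\alpha\to t_d\to\dots\to t_2\to U_1\cup G_1$, with weight $3W$ on the first edge.

Finally, add $B$ to the weight of every main edge entering layer $1$. There are $O(Km)$ ports and tuples, and hence $O(KLm)$ vertices.

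**Claim:** A path from $\alpha$ to layer $i$ has at least $K-i$ edges, with equality only if it stays in the main graph.

*Proof:* Give $\alpha$ rank $K$. Give layer-$i$ vertices and digit-$i$ ports rank $i$, and give $b_j,f_j$ the rank of $v_j$. Apart from the exits, which are dead ends, a main edge lowers the rank by one. Crossing a tuple takes at least five edges and changes the rank by at most one. ■

So the chains that reach layer $1$ are visible. They are exactly the drivers, one level-1 family of decoys, and one start-up chain for each vertex of $U_1\cup G_1$. All other chains weigh at most $B$, and the main graph is acyclic. Every model after the first round is therefore regular.

In the first round, each start-up chain beats every other chain with its endpoints. All start-up chains enter the model, and no driver or decoy does. Their port sets end at $t_d$, so they do not affect the counter.

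Consider a later round, and apply Lemma 2. If $h\ge2$, the positive drivers of levels $2,\dots,h$ finish at the same vertex of $G_1$, so the level-$h$ driver is returned there. The positive level-1 driver loses to the decoy labeled $\sigma$. If $h=1$, no decoy has positive price, and the level-1 driver is returned. Lemma 3 now applies. □

For fixed $K>L$, an exchange with one altruist has only $O(n^{K-1})$ columns. The method thus generates a constant fraction of them. Taking $L=3$ and $m=2$ instead, and letting $K$ grow, gives $2^{\Omega(n)}$ rounds.

### Cycles

A cycle can be returned from any of its vertices, so hiding it requires a better cycle through each of its edges.

**Theorem 2.** *For all $L\ge3$ and $m\ge2$, there is an exchange with no altruists and $O(L^4m)$ vertices that has at least $m^{L-1}$ suboptimal rounds.*

*Proof.* We give the construction for any $1\le d\le L-1$. The theorem uses $d=L-1$. Let $\Lambda=5LW$ and $\ell=\lceil L/4\rceil$. The main graph has a separate component for each level, described as a directed graph of classes. A *pad class* consists of one pad.

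*Rings.* The level-$i$ ring is a directed cycle of classes. It consists of a gate class with values below $m$ for each digit $j<i$, the class $U_i$, and one pad class. At level $d$, insert further pad classes to make the length $L$. Ring edges entering $U_i$ have weight $W+i$.

*Petals.* For each $i<d$ and each ring arc $X\to Y$, add a *petal*: a path from $Y$ to $X$ through $L-2$ new classes. These include a gate class for each digit not represented by $X$ or $Y$, and the rest are pad classes. There is room because at least one of $X,Y$ represents a digit. The new gate classes have values below $m$ for digits up to $i+1$, and all values otherwise.

On the petal's first arc, put weight $W+d+1$ minus the weight of $X\to Y$. On one petal arc incident with the digit-$i$ class, add $a$ to the edges at the port of value $a$. The cycles formed by the petal and $X\to Y$ are then a level-$i$ decoy family.

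*Jokers.* Add one more vertex, a *joker*, to every class. It has the edges and weights of its class, without the term $a$. Add $3W$ to every edge entering a joker. Jokers are ports, placed after the counter. Add a new first port $v_1$ and, for each joker $J$, the rule $\{v_1,J\}$ of weight $\Lambda$. Then $y(J)=\Lambda$. Each main edge weighs at most $5W$, so no main cycle with a joker has positive price in a regular model.

There are $O(L^3)$ classes, so the exchange has $O(L^4m)$ vertices.

A petal has $L-1$ arcs. A legal main cycle therefore either follows one petal and its ring arc, or stays in a ring. If it winds around the ring more than once, it visits a pad class twice and so contains a joker. Thus the legal main cycles without jokers are exactly the drivers and decoys. Every model after the first round is regular.

**Claim:** A cycle that winds once around a ring, or follows a petal and its ring arc, is visible from each of its vertices.

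*Proof:* List it as $(c_0,\dots,c_q)$, and take a path of at most $j<q$ edges from $c_0$ to $c_j$. Since $j\le L-2$, the path crosses no tuple and traverses no whole petal.

For a ring cycle, the path must therefore follow the ring. For a petal cycle with ring arc $X\to Y$, the path stays in that petal and its ring, where only $Y$ has two outgoing arcs. Among the classes of $c_0,\dots,c_j$, those after $Y$ are interior to the petal and can be reached only through $Y$. So any detour at $Y$ makes the path too long.

In both cases the path visits exactly the classes of $c_0,\dots,c_j$, and misses $c_{j+1}$. ■

In the first round, every edge of a driver or decoy lies on a visible cycle with a joker. To obtain one, replace a third vertex by its class's joker or, for a 2-cycle, use a petal. That cycle weighs at least $3W$, so no driver or decoy is returned.

Now consider a later round, and apply Lemma 2. For $i<h$, each edge of the positive level-$i$ driver lies on a decoy labeled $\sigma$, which has a higher price. That driver is therefore not returned from any source. The positive level-$h$ driver is the only positive cycle in its component, so it is returned. Lemma 3 applies. □

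Giving up one digit lets us hide almost all the value of the exchange.

**Theorem 3.** *For all $L\ge3$, $m\ge2$, and $0<\varepsilon<1$, there is an exchange with no altruists and $O(L^5m/\varepsilon)$ vertices such that, for at least $m^{L-2}$ rounds, the LP value is at most $\varepsilon$ times the weight of a set of disjoint 2-cycles.*

*Proof.* Use the preceding construction with $d=L-2$. Add a level-0 ring with two classes, each holding $R$ pads and a joker. The pads are joined only by $R$ disjoint *prize* 2-cycles. Each joker is joined in both directions to the whole opposite class. Ring edges weigh $W$ in one direction and $0$ in the other, plus the joker bonus. Give both ring arcs a petal as before. Each petal has room for all $d$ digits and gives a level-0 decoy family.

A cycle that winds more than once around this ring contains a joker. The visibility claim and the first-round argument are unchanged, and they also cover the prizes. In each round of Lemma 3, a prize has price $W$, while each of its edges lies on a decoy of price at least $W+1$. So no prize is added, and the model stays regular.

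By Lemma 1, the LP value in these rounds is at most $3\Lambda\cdot O(L^4m)=O(L^5mW)$, since the prize pads have dual value $0$. The prizes weigh $RW$ in total. A suitable $R=O(L^5m/\varepsilon)$ completes the proof. □

### Matching upper bounds

We use the observation behind Clarkson's (1995) LP algorithm: until the optimum is reached, some column of a fixed optimal basis has positive price.

**Theorem 4.** *Fix the caps. Use either the exact pricer or, if $k\le5$, the Bellman-Ford pricer. Every exchange has $O(n^{k-1})$ suboptimal rounds, and $O(n^{k-2}/\varepsilon)$ rounds with LP value below $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.*

**Claim:** If $c=(c_0,\dots,c_q)$ has positive price, some returned column contains two vertices of $c$.

*Proof:* This is immediate for the exact pricer. For Bellman-Ford, suppose it fails. We show by induction that the path $\pi$ kept for $c_j$ after step $j$ is no heavier than $(c_0,\dots,c_j)$.

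The step is clear if $\pi$ avoids $c_{j+1}$. Otherwise split $\pi$ at $c_{j+1}$ into $\pi_1$ and $\pi_2$. Since $j\le3$, the path $\pi_2$ and the edge $(c_j,c_{j+1})$ form a cycle with at most three vertices, which is legal and visible. If it had positive price, (P2) would give a returned column containing $c_j$ and $c_{j+1}$. So its reduced weight is nonnegative, and $\pi_1$ is no heavier than $(c_0,\dots,c_{j+1})$. The path $\pi_1$ was kept for $c_{j+1}$ at an earlier step, which completes the induction.

A column from $c_0$ to $c_q$ is therefore returned, a contradiction. ■

Only $O(n^{k-2})$ columns contain two vertices of $c$, and each is returned in at most one round. Hence $c$ has positive price in $O(n^{k-2})$ rounds.

Let $x^*$ be a basic optimal solution of the full LP, so its support has at most $n$ columns. In any round,

$$\mathrm{OPT}-\sum_v\delta_v\ \le\ \sum_c x^*_c\big(w(c)-\delta(c)\big)\ \le\sum_{c\text{ of positive price}}x^*_c\,w(c).$$

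So every suboptimal round has a support column of positive price, which gives the first bound. Summing over all rounds shows that the gaps total $O(n^{k-2})\cdot\mathrm{OPT}$, which gives the second. □

Under the hypotheses of Theorem 4, the worst-case number of suboptimal rounds is thus $\Theta(n^{k-1})$. Without altruists, reaching a fixed fraction of OPT strictly between $0$ and $1$ takes $\Theta(n^{L-2})$ rounds in the worst case.

### Unit weights and prediction

Slow convergence also occurs when the objective simply counts transplants (proof in Appendix A).

**Theorem 5.** *For all $K>L\ge3$ and $m\ge2$, there is an exchange with unit weights, one altruist, and $O(mK^2\log K)$ vertices that has at least $m^{K-2}/2$ suboptimal rounds.*

The simplex method with Dantzig's rule stores one basis, so its trajectory can be followed in polynomial space. Column generation stores its whole history, and it can make use of that memory (proof in Appendix B).

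**Theorem 6.** *Fix a deterministic polynomial-time LP solver and a deterministic implementation of the Bellman-Ford pricer. Given a weighted exchange, a cap $K$, and a chain, it is EXPTIME-complete to decide whether the chain is ever generated. This holds with $L=3$ and one altruist.*

## 6 Conclusions & Future Research

Polynomial-time pricing does not give a polynomial-time solution of the root LP. For fixed caps, its worst-case total cost is as large as that of enumeration. Repairing the pricer's omissions does not change this, nor does a better choice among optimal duals.

Our instances are artificial, and their LP solutions have exponentially small entries. The results concern exact arithmetic, an empty initial model, and optimal duals. They do not cover stabilized methods, and they do not conflict with the good performance observed on real exchanges.

Two gaps remain. For the Bellman-Ford pricer with $k\ge6$, the general worst case lies between $\Omega(n^{k-1})$ and $O(n^k)$. For unit weights and one altruist, it lies between $\Omega(n^{K-2})$ and $O(n^{K-1})$ when $K>L$.

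## References

Abraham, D.; Blum, A.; and Sandholm, T. 2007. Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges. In *EC*.

Adler, I.; Papadimitriou, C.; and Rubinstein, A. 2014. On simplex pivoting rules and complexity theory. In *IPCO*.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2).

Cook, S. A. 1985. A taxonomy of problems with fast parallel algorithms. *Information and Control* 64.

Dickerson, J. P.; Manlove, D. F.; Plaut, B.; Sandholm, T.; and Trimble, J. 2016. Position-indexed formulations for kidney exchange. In *EC*.

Disser, Y., and Skutella, M. 2015. The simplex algorithm is NP-mighty. In *SODA*.

Fearnley, J., and Savani, R. 2015. The complexity of the simplex method. In *STOC*.

Glorie, K. M.; van de Klundert, J. J.; and Wagelmans, A. P. M. 2014. Kidney exchange with long chains: An efficient pricing algorithm for clearing barter exchanges with branch-and-price. *Manufacturing & Service Operations Management* 16(4).

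Goldschlager, L. M.; Shaw, R. A.; and Staples, J. 1982. The maximum flow problem is log space complete for P. *Theoretical Computer Science* 21.

Klee, V., and Minty, G. J. 1972. How good is the simplex algorithm? In *Inequalities III*.

Klein, P., and Young, N. E. 2015. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44(4).

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Plaut, B.; Dickerson, J. P.; and Sandholm, T. 2016a. Fast optimal clearing of capped-chain barter exchanges. In *AAAI*.

Plaut, B.; Dickerson, J. P.; and Sandholm, T. 2016b. Hardness of the pricing problem for chains in barter exchanges. arXiv:1606.00117.

Zhang, B. H., and Sandholm, T. 2024. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

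## A Unit Weights

*Proof of Theorem 5.* Let $d=W=K-2$ and $\ell=K$. Keep only the driver part of the main graph of Theorem 1, and the exits. Add a sink $t$ with $U_1\cup G_1\to t$. Make $o_2,\dots,o_d$ ports, placed first in the order, so that $y(o_i)=0$. Every edge, including those of the gadget, now has weight $1$.

A chain that enters a wire cannot leave it. So the chains to $t$ are exactly the drivers, and they are visible. We continue to define $y$ and margins using the original rule weights and the driver weights $W+i$.

For a pair $v$, write $z_v=\delta_v-1$. A tight wire alternates $z_e$ and $-z_e$, and a tuple's constraint is that $z$ has nonnegative sum over its entries. Let $\eta$ be the largest power of two with $2WK\eta\le1$.

*Constants.* A *constant* is a tree of tuples with a root vertex and a target value of $z$ at that root. A bare vertex has target $-1$. Given constants with roots $\kappa_1,\kappa_2$ and targets $z_1,z_2$, a new root $\kappa$ may be attached by one of three tuples:

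| Tuple | Target | Rate under outside load $\theta$ on $\kappa$ |
|---|---|---|
| $(\kappa,\kappa_1)$ | $-z_1$ | $1-\theta$ |
| $(\kappa,\kappa_1,\kappa_2)$ | $-z_1-z_2$ | $1-\theta$ |
| $(\kappa,\kappa,\kappa_1)$ | $-z_1/2$ | $(1-\theta)/2$ |

Binary expansion gives any multiple of $\eta$ in $(-1,1)$ using $O(\log K)$ tuples, with all intermediate targets in $[-1,1]$.

For every $\theta\in[0,1]$, the listed rates, applied recursively, saturate all non-leaf vertices and are complementary to the targets. If $0<\theta<1$, all rates lie in $(0,1)$. The leaves are then unsaturated, so complementary slackness forces the targets.

*Modified rules.* Let $\mu(v)=W+i$ for a digit-$i$ switch, $\mu(p_a)=\mu(p'_a)=W$, and $\mu=0$ on all other ports. Three-port rules already satisfy $\mu(S)=\omega(S)$. To each two-port rule $S$, append the root of a new constant with target $\eta(\mu(S)-\omega(S))$. For each port $v$, add a *slack tuple* consisting of $v$ and the root of a new constant with target $\eta\mu(v)$.

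**Claim:** In every model containing the gadget cycles and exits, every optimal dual has $\delta_\alpha=1$, $\delta_t=0$, and $z_v=\eta(y(v)-\mu(v))$ on the ports.

*Proof:* Take the primal solution of Lemma 1. Saturate each port with $y=0$ by its slack tuple, whose rate then lies in $(0,1)$. Extend through the constants.

For the dual, use the claimed values, $\delta=0$ at the ends of the exits, and the targets in the constants. Set $\varphi_{N+1}=0$, $\varphi_j=(z_{v_j}+\varphi_{j+1})/2$, $z_{f_j}=\varphi_j$, and $z_{b_j}=-2\varphi_j$. Extend along the wires. All values of $z$ lie in $[-1,1]$, and all $P_j,Q_j$ are tight.

A rule or driver constraint now reads $y(S)\ge\omega(S)$, and a slack constraint reads $y(v)\ge0$. Any chain other than a driver or exit has $|z|\le2W\eta$ on all its pairs, so its price is at most $-1+2WK\eta\le0$. The two solutions are therefore feasible and complementary.

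For any optimal dual, complementary slackness gives $\delta_\alpha=1$ and $\delta_t=0$. It fixes the ports with $y=0$ through their slack tuples, and the others, in order, through their witnesses. ■

The first round adds all gadget cycles, both exits, and one arbitrary driver $c^0$. Afterwards, driver prices are $\eta$ times their margins. All drivers have the same endpoints. By Lemma 2, until $\sigma_1=m$, each round is suboptimal and adds exactly one driver, that of level $h$. All children of that driver in the label tree are already in the model.

When $\sigma_1=m$, all level-1 drivers are present. So is every leaf outside the subtree of $c^0$, and each of these took its own round. There are at least $m^d-m^{d-1}\ge m^d/2$ such leaves. □

## B Predicting the Generated Columns

*Proof of Theorem 6.* There are $n^{O(n)}$ columns, so direct simulation takes exponential time.

For hardness, we use the succinct circuit value problem, which is EXPTIME-complete by the computation-table construction (Papadimitriou 1994, §20.1). After the standard conversion to NAND gates, it takes the following form. A large circuit has nodes $0,\dots,2^b-1$. A node has value $1$ exactly when one of its inputs has value $0$. The input is a small Boolean circuit that decides, for $b$-bit numbers $i<j$, whether $i$ feeds $j$. The question is whether the last node has value $1$.

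Use a counter without decoys, with $m=2$ and $d=W=2b+1$. Read a state in $\{0,1\}^d$ as $(j,i,\text{phase})$, and call all other states *idle*.

*Logic.* Ports with $y\in\{0,2W\}$ can evaluate Boolean circuits. A new port $v$, with a rule $\{u,v\}$ of weight $2W$ for each input $u$, computes NAND by (1). The counter's gates supply the state as input.

We create two memory banks, $\beta=1,2$. After the counter ports, place the following, in order.

1. **Address circuits.** Bank 2 has address $j$. Bank 1 has address $i$ in phase 0 and $j$ in phase 1. Idle states have address $0$. Each address bit has two output ports, one per bit value. The correct one has $y=0$, and the other has $y=2W$.

2. **Cell ports.** Bank $\beta$ has a port $q_\beta$, followed by new ports $p,p',r$. Add rules $\{q_\beta,p\}$ and $\{q_\beta,p'\}$ of weight $W$, and $\{p,p',r\}$ of weight $2W$. These turn $y(q_\beta)\in\{0,W\}$ into the Boolean value $y(r)=2y(q_\beta)$.

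3. **A control circuit**, with Boolean outputs $\xi_1,\xi_2$. It sets $y(\xi_2)=2W$ exactly in phase 0 when $i<j$, $i$ feeds $j$, and $y(q_1)=0$. It sets $y(\xi_1)=2W$ exactly in phase 1 when $y(q_2)=W$. Both outputs are $0$ in idle states.

4. **A joker port** $J$.

The main graph is acyclic. Besides the exits, it has three sink pads $t_0,t_1,t_2$, reached from $\alpha$ by internally disjoint branches.

- The driver graph of Theorem 1 leads to $t_0$, with net weight $W+i$ at level $i$.
- A *memory chain* of bank $\beta$ visits one port for each address bit, then $q_\beta$ and $t_\beta$. Its net weight is $W$.
- A *blocker* of bank $\beta$ visits one gate from each of $d$ new gate classes, one per digit and with all values, then $\xi_\beta$ and $t_\beta$. Its net weight is $2W$, and its label lists the gate values.
- Three start-up chains lead through $J$ to the three sinks, with net weight $3W$.

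Let $K$ be the largest number of vertices on a main path, and set $\ell=K$, $\Lambda=3W$, and $B=6K\Lambda$. Put the additional weight $B$ on the edges into the sinks. The instance is computable in polynomial time. No chain can return from a wire, so all chains to the sinks lie in the main graph and are visible.

The only signals added in the first round are the start-up chains. All later models are regular. The deepest positive driver is returned at $t_0$, so Lemma 3 applies.

We claim that $y(q_\beta)=W$ when the memory chain for the current address is in the model, that $y(q_\beta)=0$ otherwise, and that the control circuit computes as specified. The first two statements hold because a memory chain for any other address contains a port with $y=2W$. For the third, a blocker has positive price only when its label is the current state. States do not repeat, so every blocker already in the model contains a gate with $y=2W$ and contributes nothing to (1).

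If $y(\xi_\beta)=0$, the current blocker has price $2W$ and is returned at $t_\beta$, so no memory chain of that bank is added. If $y(\xi_\beta)=2W$, no blocker has positive price, and the addressed memory chain is added unless it is already present. Thus $\xi_\beta$ acts as a write instruction.

The non-idle states occur in lexicographic order. Suppose bank 1 holds the correct values of all nodes before $j$, with a present chain meaning $1$. During the states for $j$, phase 0 writes address $j$ of bank 2 exactly when it finds an input of value $0$. The following phase 1 copies that entry to bank 1. By induction, the bank-1 chain with address $2^b-1$ is generated during the count exactly when the last node has value $1$.

When the count ends, the state remains $(2,0,\dots,0)$. To keep the banks from being written afterwards, make the address circuits set both ports of every address bit to $2W$ in that state. Then no memory chain has positive price again, and the chain is generated at some point if and only if the last node has value $1$. □
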